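# Sharp Iteration Bounds Separating Arc-search from Line-search Interior-point Algorithms for Convex Quadratically Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many iterations an infeasible interior-point algorithm saves by moving along arcs instead of lines. We consider convex quadratically constrained problems with $p$ constraints and an arbitrary interior initial point, whose scaled distance from a solution is $\rho$. We prove that an arc-search algorithm of order $k$ reaches accuracy $\epsilon$ in $\rho^{1/(k+1)}(k\log(\rho/\epsilon))^{O(p)}$ iterations, whatever the number of variables. The exponent $1/(k+1)$ is optimal among all methods that follow the path with arcs of that order. Hence, for fixed $p\ge2$ and up to logarithms, lines need $\rho^{1/2}$ iterations, ellipses need $\rho^{1/3}$, and arcs of logarithmic order are exponentially faster than both. For every $p$ and on every instance, the algorithm of logarithmic order is also within a polynomial factor of the best trajectory made of rational arcs.

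## 1 Introduction

Infeasible interior-point methods for nonlinear programming, such as that of El-Bakry et al. [5], start from any point $v^0$ with positive slacks and multipliers. They drive the residual $F(v)$ of the KKT conditions to zero, guided by the curve $F(v[t])=tF(v^0)$. A line-search method replaces this curve by a tangent in each iteration.

Yang [17] proposed using an ellipse instead for linear programming (LP). Yamashita, Iida and Yang [15] extended this arc-search strategy to nonlinear constraints. Their algorithm took fewer iterations than a line-search algorithm, most clearly on quadratically constrained quadratic programming (QCQP) problems. Their convergence theorem, however, does not distinguish arcs from lines. They also tested a cheaper arc that omits the curvature of the constraints, and left its analysis open. Yang [20] later reported that this omission increases the number of iterations.

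Polynomial bounds for arc-search methods have been given for LP [17, 18, 21], linearly constrained convex problems [19], and semidefinite programming [16]. Power-series steps of higher order go back to Monteiro, Adler and Resende [8]; see also [6]. At best, these bounds match the classical bound for short straight steps [11]. A provable advantage of higher order is known for the local convergence rate on degenerate complementarity problems [9, 13]. We know of no global bound for a method with curved steps that has been shown to be out of reach for all path-following methods with straight steps.

In this paper, we prove such a bound for convex QCQP and find the exact gain for every order. The governing parameter is a scaled distance $\rho$ from $v^0$ to a solution, defined in (5). It is large when the initial point is close to the boundary, as in a warm start [22], and it can be exponential in the input length. Let $L=\log_2(\rho/\epsilon)$. Our results are as follows.

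1. An arc-search algorithm of order $k$ stops within $\rho^{1/(k+1)}(kL)^{O(p)}$ iterations (Theorem 4.1). The bound does not depend on the number of variables. It requires neither strict complementarity nor independent constraint gradients.
2. On an explicit problem with $k$ constraints, every trajectory that keeps the merit function within four times its initial value needs $\Omega(\rho^{1/(k+1)})$ arcs of order $k$, however they are chosen (Theorem 5.1). The cheaper arc of [15] obeys the same lower bound as a line (Theorem 5.2).
3. For every $p$, the algorithm with $k=\lceil\log_2\rho\rceil$ is optimal on each instance up to a polynomial factor. The comparison is with all trajectories of rational arcs in a wide neighborhood (Theorem 4.2).

For problems with at most $p$ constraints, where $p\ge2$ is fixed, the worst-case counts are therefore the following, up to powers of $L$.

| step | line | ellipse | order $k\le p$ | order $\lceil\log_2\rho\rceil$ |
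|---|---|---|---|---|
| iterations | $\rho^{1/2}$ | $\rho^{1/3}$ | $\rho^{1/(k+1)}$ | $1$ |

Like other lower bounds for path following, ours concern methods that stay near the path or control the merit function. They do not restrict a method that discards $v^0$ and restarts elsewhere.

We use several earlier ideas. Counting the straight pieces of any trajectory near the path is the approach of Allamigeon et al. [1] for LP, and of Jarre [7] for descent methods in a curved valley. Theorem 4.2 is an analogue of the straight-line optimality theorem of [2], although our overhead depends on $L$. Our control of the derivatives of algebraic functions follows Yomdin [23] and Bombieri and Pila [4]. The reduction of dimension by a Neumann series is familiar from parametric elliptic equations [3].

Section 2 states the problem, and Section 3 presents the algorithm. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

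## 2 Problem description

We consider the convex QCQP problem
$$\min\ f(x)\qquad\text{s.t.}\quad g(x)\ge0,\tag{1}$$
where $x\in\mathbb R^n$ and $g=(g_1,\dots,g_p)$ with $p\ge1$. The functions $f,-g_1,\dots,-g_p$ are quadratic, with positive semidefinite Hessians $Q_0,Q_1,\dots,Q_p$.

Products and quotients of vectors are componentwise, $e$ is the vector of ones, and $\|x\|_A^2=x^{\rm T}Ax$. The letter $C$ denotes absolute constants that may change from line to line. Arithmetic is exact.

We write $v=(x,s,z)$, with slacks $s$ and multipliers $z$, and call $v$ *interior* if $s,z>0$. The additional multiplier $w$ in [15] always equals $z$, so we omit it. Let
$$F(v)=\big(\nabla f(x)-\nabla g(x)z,\ \ g(x)-s,\ \ zs\big),\qquad \phi(v)=\|F(v)\|^2,\qquad Q(z)=Q_0+\sum_{i=1}^p z_iQ_i .$$

**Assumptions**

- (A1) Existence. There is $v^*=(x^*,s^*,z^*)$ with $F(v^*)=0$ and $s^*,z^*\ge0$.
- (A2) Definiteness. The matrix $Q(e)$ is positive definite.

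Both follow from the assumptions of [15]. None of our bounds depends on the smallest eigenvalue of $Q(e)$.

Since $F$ is quadratic,
$$F(v+u)=F(v)+F'(v)u+H(u,u),\qquad F(v)-F(v')=F'\Big(\frac{v+v'}2\Big)(v-v').\tag{2}$$
Here, for $u=(u_x,u_s,u_z)$,
$$H(u,u')=\frac12\Big(\sum_i(u_{z,i}Q_iu'_x+u'_{z,i}Q_iu_x),\ \ (-u_x^{\rm T}Q_iu'_x)_{i=1}^p,\ \ u_zu'_s+u'_zu_s\Big).$$
The system $F'(v)u=(a,b,c)$ reads
$$Q(z)u_x-\nabla g(x)u_z=a,\qquad \nabla g(x)^{\rm T}u_x-u_s=b,\qquad zu_s+su_z=c,\tag{3}$$
and its first two rows imply
$$\|u_x\|_{Q(z)}^2=u_s^{\rm T}u_z+a^{\rm T}u_x+b^{\rm T}u_z.\tag{4}$$

For an interior point $v$, let $m(v)=\min_i z_is_i$ and define
$$\|u\|_v^2=\frac1{m(v)}\Big(\|u_x\|^2_{Q(z)}+\sum_i\frac{z_i}{s_i}u_{s,i}^2+\sum_i\frac{s_i}{z_i}u_{z,i}^2\Big),$$
$$\big(\|(a,b,c)\|_v^*\big)^2=\frac1{m(v)}\Big(\|a\|^2_{Q(z)^{-1}}+\sum_i\frac{z_i}{s_i}b_i^2+\sum_i\frac{c_i^2}{z_is_i}\Big).$$
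We also put $|u|_v=\max\{\|u_s/s\|_\infty,\|u_z/z\|_\infty\}$, so that $|u|_v\le\|u\|_v$. For complex vectors we use the Hermitian extensions. If each component of $(s,z)$ changes by a factor of at most $\kappa$, then $\|\cdot\|_v$ and $\|\cdot\|_v^*$ change by a factor of at most $\kappa^2$.

**Lemma 2.1.** *If $v$ is interior, then $F'(v)$ is nonsingular, and for real or complex vectors*
$$\|F'(v)^{-1}r\|_v\le2\|r\|_v^*,\qquad \|H(u,u')\|_v^*\le\|u\|_v\|u'\|_v .$$
*Moreover, $F$ is injective on the interior points.*

*Proof.* Let $F'(v)u=r=(a,b,c)$ be real. Divide the last row of (3) by $\sqrt{zs}$, take squared norms, and use (4). This gives
$$\|u\|_v^2\le(\|(0,0,c)\|_v^*)^2+2\|(a,b,0)\|_v^*\|u\|_v .$$
Hence $\|u\|_v\le\|(a,b,0)\|_v^*+\|r\|_v^*\le2\|r\|_v^*$. The complex case follows by separating real and imaginary parts. Injectivity follows from (2).

The Cauchy–Schwarz inequality gives
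$$\sum_iz_i|y^{\rm T}Q_iy'|\le\|y\|_{Q(z)}\|y'\|_{Q(z)},\qquad\text{so}\qquad \Big\|\sum_iu_{z,i}Q_iy\Big\|_{Q(z)^{-1}}\le\|u_z/z\|_\infty\|y\|_{Q(z)}.\tag{$*$}$$
Thus each of the three blocks of $H(u,u')$ has dual norm at most $\frac12\|u\|_v\|u'\|_v$. ∎

Fix any interior initial point $v^0$, and put $\omega=z^0s^0$ and $W=e^{\rm T}\omega$. We define
$$\rho=\frac{\|x^0-x^*\|^2_{Q((z^0+z^*)/2)}+(s^0)^{\rm T}z^*+(z^0)^{\rm T}s^*+2W}{\min_i\omega_i}\ \ge\ 2p.\tag{5}$$
This number, the local norms, and the algorithm below are invariant under positive scalings of $f$ and of the $g_i$. Until the end of Section 4, we therefore assume $z^0=e$ and $\min_i\omega_i=1$. Then $s^0=\omega\ge e$ and $W\le\rho/2$.

For two points, let
$$B(v,v')=\|x-x'\|^2_{Q((z+z')/2)}-(s-s')^{\rm T}(z-z').$$
The next lemma adapts a standard argument for LP [14, Chapter 6].

**Lemma 2.2.** *For each $t\in(0,1]$, there is a unique interior point $v[t]$ with $F(v[t])=tF(v^0)$. It is analytic in $t$, and*
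$$B(v[t],v[t'])\le\rho|t-t'|,\qquad \tfrac12\|x[t]-x^0\|_{Q(e)}^2+e^{\rm T}s[t]+e^{\rm T}z[t]\le\rho .$$
*The second inequality also holds for $v^*$. In particular, $t/\rho\le s_i[t],z_i[t]\le\rho$.*

*Proof.* We first prove the bounds wherever $v[t]$ exists. Write $F(v^0)=(a^0,b^0,\omega)$ and $\ell(v)=(a^0)^{\rm T}x+(b^0)^{\rm T}z$, and set $v[0]=v^*$. By (2) and (4),
$$B(v[t],v[t'])=(t-t')\big(\ell(v[t])-\ell(v[t'])\big).\tag{6}$$
We have $B(v^0,v^*)=\rho-3W$ and $B(v[t],v^*)\ge-tW$. Also,
$$B(v^0,v[t])=\|x[t]-x^0\|^2_{Q((e+z[t])/2)}+e^{\rm T}s[t]+\omega^{\rm T}z[t]-(1+t)W.\tag{7}$$
Since $s_i[t]+\omega_iz_i[t]\ge2\omega_i\sqrt t$, the right-hand side is at least $-(1-\sqrt t)^2W\ge-(1-t)W$. Therefore (6) yields
$$-W\le\ell(v^0)-\ell(v[t])\le\rho-2W .$$
Substituting into (6) and (7) proves both inequalities. The lower bounds follow from $z_i[t]s_i[t]\ge t$.

By (A2), these bounds confine the curve to a compact set of interior points while $t$ stays away from zero. Lemma 2.1 and the implicit function theorem then continue it uniquely from $t=1$ to all of $(0,1]$. ∎

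## 3 The arc-search algorithm

For an interior point $v$ and $t\in(0,1]$, let
$$R(v,t)=F(v)-tF(v^0),\qquad \delta(v,t)=\|R(v,t)\|_v^*,\qquad \mathcal N=\{(v,t):\delta(v,t)\le1/32\}.$$
We call an interior point $v$ an *$\epsilon$-solution* if $\phi(v)\le\epsilon^2\phi(v^0)$, or if $(v,t)\in\mathcal N$ for some $t\le\epsilon$. In the second case, Newton's method converges quadratically from $v$ to $v[t]$, which satisfies the first condition.

Given a vector $u_1$, we define
$$u_j=-F'(v)^{-1}\sum_{i=1}^{j-1}H(u_i,u_{j-i})\qquad(j\ge2).\tag{8}$$

**Lemma 3.1.** *We have $\|u_j\|_v\le8^{j-1}\|u_1\|_v^j$. On the complex ball $\|u_1\|_v\le1/16$, the sum $U(u_1)=\sum_{j\ge1}u_j$ is holomorphic and satisfies*
$$\|U(u_1)\|_v\le2\|u_1\|_v,\qquad F(v+U(u_1))=F(v)+F'(v)u_1 .$$
*If $(v,t)\in\mathcal N$, then $v[t]=v+U(-F'(v)^{-1}R(v,t))$ and $\|v[t]-v\|_v\le4\delta(v,t)\le1/8$.*

*Proof.* By Lemma 2.1 and induction, $\|u_j\|_v\le2^{j-1}c_{j-1}\|u_1\|_v^j$, where $c_{j-1}\le4^{j-1}$ is a Catalan number. Each $u_j$ is a homogeneous polynomial of degree $j$ in $u_1$, so the sum is holomorphic. Summing (8) gives $F'(v)U+H(U,U)=F'(v)u_1$. For real $u_1$ the point $v+U(u_1)$ is interior, so the last claim follows from injectivity. ∎

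To build an arc of order $k$, we take $u_1=-tF'(v)^{-1}F(v^0)$ and put
$$v(\alpha)=v+\sum_{j=1}^k\alpha^ju_j,\qquad t(\alpha)=(1-\alpha)t,\qquad\gamma=1+\|u_1\|_v .$$
By (2) and (8),
$$R(v(\alpha),t(\alpha))=R(v,t)+\sum_{j=k+1}^{2k}\alpha^jr_j,\qquad r_j=\sum_{i=j-k}^kH(u_i,u_{j-i}).\tag{9}$$
We require two conditions on the step size.

- (C1) $\sum_{j=1}^k\alpha^j|u_j|_v\le1/2$.
- (C2) $\sum_{j=k+1}^{2k}\alpha^j\|r_j\|_v^*\le2^{-9}$.

**Algorithm 3.1 (an infeasible arc-search algorithm of order $k$)**

Parameters: an integer $k\ge1$ and $\epsilon\in(0,1/2]$.
Initial point: $v=v^0$ and $t=1$.

**for** each iteration

- Step 1: If $t\le\epsilon$, stop.
- Step 2: Compute $u_1$, $\gamma$ and $\delta(v,t)$.
- Step 3 (centering step): If $\delta(v,t)>2^{-9}\gamma^{-k}$, replace $v$ by $v-F'(v)^{-1}R(v,t)$ and begin the next iteration.
- Step 4: Compute $u_2,\dots,u_k$ and $r_{k+1},\dots,r_{2k}$.
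- Step 5: Take the largest $\alpha\in\{1/2,1/4,\dots\}$ that satisfies (C1) and (C2).
- Step 6 (arc step): Replace $(v,t)$ by $(v(\alpha),t(\alpha))$.

**end (for)**

An iteration factorizes $F'(v)$ and $Q(z)$ once, solves $O(k)$ systems with these factors, and evaluates $H$ at $O(k^2)$ pairs.

**Lemma 3.2.** *All arcs and segments traversed by Algorithm 3.1 lie in $\mathcal N$. Every iterate has $\delta\le1/64$, and a centering step reduces $\delta$ to at most $5\delta^2$.*

*Proof.* Initially $\delta=0$. On an arc, (C1) keeps $(s,z)$ within a factor 2 of its starting value. Hence (9) and (C2) give $\delta\le4(2^{-9}+2^{-9})=1/64$.

A centering step $u$ has $\|u\|_v\le2\delta\le1/32$, so the norms change by a factor below $5/4$ along it. The residual at $v+\tau u$ is $(1-\tau)R(v,t)+\tau^2H(u,u)$. Its norm at that point is at most $\frac54((1-\tau)\delta+4\tau^2\delta^2)$. ∎

**Lemma 3.3.** *Let $\lambda,\Lambda\ge1$. If $|u_j|_v\le\lambda^j$ and $\|u_j\|_v\le\Lambda\lambda^j$ for all $j\le k$, then Step 5 returns $\alpha\ge2^{-6}\lambda^{-1}\Lambda^{-2/(k+1)}$.*

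*Proof.* Suppose $\alpha\lambda\le2^{-5}\Lambda^{-2/(k+1)}$. Then (C1) holds. The sum in (C2) is at most $2k\Lambda^2(\alpha\lambda)^{k+1}\le2k\,2^{-5(k+1)}\le2^{-9}$. Restricting $\alpha$ to powers of two loses at most a factor 2. ∎

**Remark 3.1.** For $k=2$, we may use an ellipse $v+u_1\sin\vartheta+2u_2(1-\cos\vartheta)$, as in [15]. Put $\alpha=\sin\vartheta$ and $\alpha_2=2(1-\cos\vartheta)$, so that $0\le\alpha_2-\alpha^2\le\alpha^4$. The sum in (9) becomes
$$(\alpha^2-\alpha_2)H(u_1,u_1)+2\alpha\alpha_2H(u_1,u_2)+\alpha_2^2H(u_2,u_2).$$
We use $\alpha_2$ in place of $\alpha^2$ in (C1), and the sum of the norms of these three terms in (C2). That sum is at most $9\Lambda^2(\alpha\lambda)^3$ when $\alpha\lambda\le1$. Thus Lemma 3.2 is unchanged, Lemma 3.3 holds with another constant, and all results of Section 4 hold for the ellipse.

## 4 Convergence analysis

Let $K=\rho/\epsilon\ge4$ and $L=\log_2K$. Lemma 4.1 gives crude bounds. Lemma 4.2 shows that the step is long wherever the $p$ multipliers vary slowly. Lemmas 4.3 and 4.4 then bound the number of iterations in terms of an algebraic approximation of the multipliers. We construct such approximations in Lemmas 4.5 and 4.6.

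For given $t$, let $\bar v=v[t]$, and let $\bar u_j$ be the arc coefficients computed at $(\bar v,t)$. By Lemma 3.1 and injectivity,
$$v[(1-\alpha)t]=\bar v+\sum_{j\ge1}\alpha^j\bar u_j\qquad\text{for small }\alpha\ge0.\tag{10}$$

**Lemma 4.1.** *For $t\in[\epsilon,1]$ and $j\ge1$, we have $|z_i^{(j)}[t]|\le j!K^{Cj}$. Every arc step decreases $t$ by at least $K^{-C_0}$, for an absolute constant $C_0$. At most $C\log(kL)$ centering steps occur consecutively.*

*Proof.* Let $d=v^*-\bar v$. Lemma 2.2 and $Q(\bar z)\preceq\rho Q(e)$ give $\|d\|_{\bar v}\le K^C$. By (2), $F'(\bar v)\bar u_1=F'(\bar v)d+H(d,d)$. Hence
$$\|\bar u_1\|_{\bar v}\le\|d\|_{\bar v}+2\|d\|_{\bar v}^2\le K^C.$$
The first claim now follows from (10) and Lemma 3.1.

If $(v,t)\in\mathcal N$, then $u_1=\bar u_1+2F'(v)^{-1}H(\bar v-v,\bar u_1)$, so $\gamma\le K^C$. Lemma 3.3 with $\Lambda=1$ and $\lambda=8\gamma$ gives the second claim. The quadratic convergence in Lemma 3.2 gives the third. ∎

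**Lemma 4.2.** *Let $0<\theta\le1/2$. Suppose that, for all $i$ and $1\le j\le k$,*
$$\frac{t^j|z_i^{(j)}[t]|}{j!\,z_i[t]}\le\Big(\frac{60}\theta\Big)^j,\qquad \frac14\le\frac{z_i[(1-\theta)t]}{z_i[t]}\le4.\tag{11}$$
*Then an arc step taken at $t$ has $\alpha\ge\theta\rho^{-1/(k+1)}/C$.*

*Proof.* We first bound the coefficients of the exact path. We have
$$\frac{s_i[(1-\alpha)t]}{s_i[t]}=(1-\alpha)\frac{z_i[t]}{z_i[(1-\alpha)t]}.$$
If a series with constant term 1 has coefficients bounded by $a^j$ up to order $k$, then those of its reciprocal are bounded by $(2a)^j$. Hence
$$|\bar u_j|_{\bar v}\le(240/\theta)^j\qquad(j\le k).\tag{12}$$

To include the $x$-part, define the norm
$$\nu(u)=\max\big\{|u|_{\bar v},\ \|u_x\|_{Q(\bar z)}/\sqrt{\rho t}\big\}.$$
Since $m(\bar v)=t$ and $\bar z^{\rm T}\bar s\le\rho t/2$, we have $\|u\|_{\bar v}\le\sqrt{2\rho}\,\nu(u)$.

Suppose $F'(\bar v)u=-\sum_lH(u'_l,u''_l)$. Then (4) and $(*)$ give
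$$\frac{\|u_x\|^2_{Q(\bar z)}}{\rho t}\le|u|_{\bar v}^2+\frac32\nu(u)\sum_l\nu(u'_l)\nu(u''_l).$$
Whichever term attains the maximum in $\nu(u)$, it follows that
$$\nu(u)\le|u|_{\bar v}+\frac32\sum_l\nu(u'_l)\nu(u''_l).\tag{13}$$

Let $d=v[(1-\theta)t]-\bar v$. By (11), $|d|_{\bar v}\le3$. By Lemma 2.2,
$$\|d_x\|^2_{Q(\bar z)}\le2(\rho\theta t+d_s^{\rm T}d_z)\le10\rho t,$$
so $\nu(d)^2\le10$. Since $F'(\bar v)(d-\theta\bar u_1)=-H(d,d)$, inequality (13) gives $\nu(d-\theta\bar u_1)\le3+240+15$. Thus $\nu(\bar u_1)\le262/\theta$.

Define $M_1=262/\theta$ and $M_j=3\sum_{i=1}^{j-1}M_iM_{j-i}$. Then $M_1^j\le M_j\le(12M_1)^j$. By (8), (12), (13) and induction, $\nu(\bar u_j)\le M_j$ for $j\le k$.

We now pass to the iterate $v$. Let $w=-F'(v)^{-1}R(v,t)$. Step 3 ensures $\|w\|_v\le2^{-8}\gamma^{-k}$. The function $U(\alpha u_1+\sigma w)$ is therefore holomorphic, with norm at most $1/8$, for $|\alpha|\le1/(32\gamma)$ and $|\sigma|\le8\gamma^k$.

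For $j\ge1$, its coefficient of $\alpha^j$ equals $u_j$ at $\sigma=0$ and $\bar u_j$ at $\sigma=1$. By Cauchy's estimate, this coefficient has norm at most $(32\gamma)^j/8$. The Schwarz lemma in $\sigma$ gives $\|u_j-\bar u_j\|_v\le32^j$ for $j\le k$.

The norms at $v$ and $\bar v$ agree within a factor 2. Hence Lemma 3.3 applies with $\Lambda=\sqrt\rho$ and $\lambda=C/\theta$. ∎

We call a real analytic function $\psi$ on an open interval *algebraic of degree at most $D$* if $P(t,\psi(t))\equiv0$ for a nonzero polynomial $P(t,y)$ of degree at most $D$. The following lemma is in the spirit of [4, 23].

**Lemma 4.3.** *Let $\psi$ be algebraic of degree at most $D$, let $c\in\mathbb R$, and let $j\ge1$.*

*(i) Unless they vanish identically, $\psi-c$ has at most $D$ zeros and $\psi^{(j)}$ has at most $2jD^2$ zeros.*

*(ii) If neither $\psi^{(j)}$ nor $\psi^{(j+1)}$ changes sign on $I=[\tau-h,\tau+h]$, then $|\psi^{(j)}(\tau)|\le j!(6/h)^j\max_I|\psi|$.*

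*Proof.* (i) By analyticity, we may take $P$ irreducible. Then $P_y$ does not vanish identically on the graph of $\psi$. Repeated implicit differentiation gives $P_y^{2j-1}\psi^{(j)}=P_j(t,\psi)$, where $\deg P_j\le(2j-1)D$. If $P$ divides $P_j$, then $\psi^{(j)}\equiv0$. Otherwise Bézout's theorem bounds the number of zeros. The same argument applies to $y-c$.

(ii) The function $|\psi^{(j)}|$ is monotone on $I$. It is therefore at least $|\psi^{(j)}(\tau)|$ on one half of $I$. The $j$th finite difference with spacing $h/j$ on that half gives $(h/j)^j|\psi^{(j)}(\tau)|\le2^j\max_I|\psi|$. Finally, $j^j\le3^jj!$. ∎

Let $\eta=K^{-C_1k^2}$, where the absolute constant $C_1\ge3$ is fixed in the next proof. An *$(N,D)$-cover* consists, for each $i$, of the following:

- at most $N$ open subintervals of $[\epsilon,1]$ whose closures cover $[\epsilon,1]$;
- on each of them, an algebraic function $\psi$ of degree at most $D$ with $|\psi(t)-z_i[t]|\le\eta$.

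The cover is used only in the analysis.

**Lemma 4.4.** *If an $(N,D)$-cover exists, then Algorithm 3.1 stops within $pND^2(kL)^C\rho^{1/(k+1)}$ iterations.*

*Proof.* Since $1/K\le z_i[t]\le\rho$, each function of the cover satisfies $0.9\le\psi/z_i\le1.1$. Let $Z$ consist of

- the endpoints of all intervals, including $\epsilon$ and $1$;
- the isolated zeros of all derivatives $\psi',\dots,\psi^{(k+1)}$;
- the points where a nonconstant $\psi$ equals an integer power of 2.

By Lemma 4.3(i), $|Z|\le CpN(k^2D^2+DL)$.

Take $t\in[\epsilon,1]$ with $d=\operatorname{dist}(t,Z)\ge K^{-C_0}$, and fix $i$. Some function $\psi$ approximating $z_i$ is defined on all of $(t-d,t+d)$. There $\psi$ varies by a factor of at most 2. Thus $z_i$ varies by a factor below 4, and $\psi\le3z_i[t]$. Lemma 4.3(ii) with $h=d/4$ gives
$$|\psi^{(j)}(\tau)|\le3z_i[t]\,j!\,(24/d)^j\qquad(|\tau-t|\le d/2,\ j\le k).$$

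Now compare the $j$th finite differences of $z_i$ and $\psi$ at $t$, with spacing $h_0=K^{-C_2k}$. They differ by at most $2^j\eta$. Each equals $h_0^j$ times the corresponding $j$th derivative at a point within $jh_0$ of $t$. Provided $kh_0\le d/2$, Lemma 4.1 gives
$$\frac{|z_i^{(j)}[t]|}{j!}\le3z_i[t]\Big(\frac{24}d\Big)^j+\Big(\frac2{h_0}\Big)^j\eta+j(j+1)h_0K^{C(j+1)} .$$
Choose $C_2$ so that $kh_0\le K^{-C_0}/2$ and the last term is at most $1/K$. Then choose $C_1$ so that the middle term is at most $1/K$. The right-hand side is now at most $z_i[t](120/d)^j$. Hence (11) holds with $\theta=d/(2t)\le1/2$.

By Lemmas 4.1 and 4.2, every arc step decreases $t$ by at least
$$\rho^{-1/(k+1)}\max\{\operatorname{dist}(t,Z),K^{-C_0}\}/C .$$
The values of $t$ for which the maximum lies in $[d,2d]$ are covered by $|Z|$ intervals of length $4d$. At most $C\rho^{1/(k+1)}$ arc steps start in each such interval. There are $O(L)$ dyadic values of $d$, so there are $O(|Z|L\rho^{1/(k+1)})$ arc steps. Lemma 4.1 accounts for the centering steps. ∎

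The path itself is algebraic, but its degree can grow with $n$. To remove this dependence, we use the following case of quantifier elimination [12].

> The projection onto two coordinates of the real zero set of a polynomial of degree $d\ge2$ in $l$ variables is a Boolean combination of sign conditions on $d^{O(l)}$ polynomials of degree $d^{O(l)}$.

**Lemma 4.5.** *There is always an $(N,D)$-cover with $N,D\le(kL)^{Cp}$.*

*Proof.* Cover $[1/K,\rho]^p$ by $(CL)^p$ closed boxes in which each coordinate varies by a factor of at most $3/2$. For each box met by $\{z[t]:\epsilon\le t\le1\}$, fix a path point $\bar v=v[\bar t]$ with $\bar t\ge\epsilon$ and $\bar z$ in the box. Put
$$G=\nabla g(\bar x),\qquad S=Q(\bar z)+GG^{\rm T},\qquad E(z)=S^{-1}(Q(z)-Q(\bar z)).$$
For $z$ in the box, $(*)$ gives
$$\|E(z)y\|_S\le\tfrac12\|y\|_{Q(\bar z)}\le\tfrac12\|y\|_S .\tag{14}$$
Let $Y$ be the span of $S^{-1}a^0$ and the columns of $S^{-1}G$, so that $\dim Y\le p+1$. For an integer $J\ge1$ and $y\in Y$, define
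$$X(y,z)=\bar x+\sum_{j=0}^{J-1}(-E(z))^jy .$$

Suppose that $t\ge\epsilon$ and that $z=z[t]$ is in the box. Let $d=x[t]-\bar x$. The first block of the path equation gives
$$Q(z)d=G(z-\bar z)+(t-\bar t)a^0.$$
Hence $y=(I+E(z))d$ belongs to $Y$. The error $w=x[t]-X(y,z)$ equals $(-E(z))^Jd$. By (14) and Lemma 2.2,
$$\|w\|_S\le2^{-J}\|d\|_{Q(\bar z)}\le2^{-J}K^C .$$
The residual $R$ at $(X(y,z),s[t],z)$ has the form $(a,b,0)$, with
$$a=-Q(z)w,\qquad b_i=-(G^{\rm T}w)_i+d^{\rm T}Q_iw-\tfrac12w^{\rm T}Q_iw .$$
Since $Q_i\preceq KQ(\bar z)$, there is an absolute constant $C_3$ such that
$$\|a\|^2_{Q(\bar z)^{-1}}+\|b\|^2\le4^{-J}K^{C_3}.\tag{15}$$

Let $T$ be the set of all $(t,z,s,y)$ such that $t\in[\epsilon,1]$, $z$ is in the box, $zs=t\omega$, $y\in Y$, and the residual at $(X(y,z),s,z)$ satisfies (15). We have just shown that every $t\in[\epsilon,1]$ occurs in $T$ for some box.

Conversely, every element of $T$ gives an interior point with $\delta\le2^{-J}K^C$. For a suitable $J=O(k^2L)$, Lemma 3.1 therefore gives $|z_i-z_i[t]|\le\eta$ throughout $T$.

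The set $T$ is defined by $O(p)$ polynomial conditions of degree $O(J)$ in $O(p)$ variables. After adding squared slack variables and summing squares, it is a projection of the zero set of one such polynomial. Its projection $T_i$ onto $(t,z_i)$ is thus described by the signs of $(kL)^{Cp}$ polynomials of degree at most $(kL)^{Cp}$.

Let $P$ be the square-free part of their product, and let $D\le(kL)^{Cp}$ be its degree. Remove from the $t$-axis the $O(D^2)$ zeros of the leading coefficient and the discriminant of $P$ with respect to $z_i$. Over each remaining interval, the real roots of $P$ are disjoint analytic graphs, and $T_i$ is a union of these graphs and of bands between them.

Since $T_i$ is bounded, either it is empty over that interval or its upper boundary is one of the graphs. This graph is within $\eta$ of $z_i[t]$. Collecting these graphs over all boxes gives the cover. ∎

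Lemmas 3.2, 4.4 and 4.5 prove our first main result.

**Theorem 4.1.** *Assume (A1) and (A2). From any interior initial point, Algorithm 3.1 stays in $\mathcal N$ and finds an $\epsilon$-solution within*
$$\rho^{1/(k+1)}(kL)^{Cp}$$
*iterations, where $C$ is an absolute constant. For $k=\lceil\log_2\rho\rceil$, it needs at most $L^{Cp}$ iterations.*

We next compare the algorithm with arbitrary trajectories, without any factor exponential in $p$. For $\Theta\ge2$, define the wide neighborhood
$$\mathcal W(\Theta)=\{(v,t):\ v\text{ interior},\ \ \|v[t]-v\|_v\le\Theta,\ \ s\le\Theta s[t],\ \ z\le\Theta z[t]\}.$$
It contains $\mathcal N$ by Lemma 3.1.

It also contains the usual wide neighborhoods when $\omega=e$. Indeed, suppose that the first two blocks of $R(v,t)$ vanish and that $t/\kappa\le z_is_i\le\kappa t$. Then $B(v,v[t])=0$, so
$$\|x-x[t]\|^2_{Q((z+z[t])/2)}+s^{\rm T}z[t]+z^{\rm T}s[t]\le2\kappa pt.$$
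This implies $(v,t)\in\mathcal W((2\kappa p)^C)$.

A *rational arc of degree $q$* is a curve $(v(\tau),t(\tau))$ on a compact interval whose coordinates are polynomials of degree at most $q$, divided by a common nonvanishing polynomial of degree at most $q$. Examples are segments, polynomial arcs, and the elliptic arcs of Remark 3.1.

**Lemma 4.6.** *Suppose that $\mathcal W(\Theta)$ contains $A$ rational arcs of degree $q\ge1$ whose $t$-values cover $[\epsilon,1]$. Then there is an $(A\Pi,\Pi)$-cover with $\Pi=(npqkL\Theta)^C$.*

*Proof.* Let $n'=n+2p$. We repeatedly use the fact that a nonconstant rational function of degree $d$ takes each value at most $d$ times. We first discard the parts of the arcs with $t<\epsilon$.

We begin by moving the arcs into $\mathcal N$. Along an arc, let
$$T(\tau)=F'(v(\tau))^{-1},\qquad w(\tau)=-T(\tau)R(v(\tau),t(\tau)).$$
By Cramer's rule, these are rational of degree $O(n'q)$. The offset $u=v[t(\tau)]-v(\tau)$ satisfies
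$$u=w-TH(u,u).\tag{16}$$
In particular, $\|w\|_v\le3\Theta^2$.

Let $\zeta=c\Theta^{-5}$, for a small absolute constant $c$. Cut the arc wherever a nonconstant $s_i$ or $z_i$ equals an integer power of $1+\zeta$. Since these coordinates lie between $(K\Theta)^{-C}$ and $(K\Theta)^C$, the number of cuts is polynomial in $p,q,L,\Theta$.

On each piece, the local norms agree within a factor 2. Fix the primal and dual norms at one point of the piece, and choose orthonormal bases for them. In these bases, the entries of $T$ and $w$ are $O(\Theta^2)$. Cut again wherever a nonconstant entry is an integer multiple of $\zeta/n'$. We obtain polynomially many pieces, on each of which $T$ and $w$ vary by at most $\zeta$ in norm.

On such a piece, fix $\tau_0$, put $u^0=u(\tau_0)$, and define
$$\tilde u(\tau)=w(\tau)-T(\tau)H(u^0,u^0),\qquad\tilde v(\tau)=v(\tau)+\tilde u(\tau).$$
By (16), $\|\tilde u-u^0\|=O(\zeta\Theta^2)$. The slacks and multipliers of $\tilde v(\tau)$ therefore agree with those of $v[t(\tau_0)]$ up to a relative error $O(\zeta\Theta^3)$. So $\tilde v$ is interior, and its norms are within a factor $O(\Theta^2)$ of the fixed ones. Moreover,
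$$R(\tilde v,t)=H(\tilde u,\tilde u)-H(u^0,u^0)=H(\tilde u-u^0,\tilde u+u^0).$$
Thus $\delta(\tilde v,t)=O(\zeta\Theta^5)\le1/32$. The new arcs lie in $\mathcal N$ and have degree $q'=O(n'q)$.

We now improve their accuracy. At $\tilde v(\tau)$, take the first $J$ terms of the series for $v[t(\tau)]-\tilde v(\tau)$ in Lemma 3.1. The error in each multiplier is at most $2^{1-J}\rho$, which is at most $\eta$ for some $J=O(k^2L)$.

Let $\Delta$ be a common denominator, of degree $O(n'q')$, for the arc, the inverse Jacobian and the first term. By (8), the $j$th term multiplied by $\Delta^{2j-1}$ is a polynomial of degree $O(jn'q')$. Hence $t$ and the approximation of $z_i$ parametrize a rational plane curve of degree $O(Jn'q')$. Such a curve lies on an algebraic curve of no larger degree.

Finally, discard the pieces on which $t$ is constant, and cut the others at the critical points of $t(\tau)$. Each remaining piece is the graph of an algebraic function of $t$, and these graphs form the cover. ∎

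Lemmas 4.4 and 4.6 give the second main result.

**Theorem 4.2.** *Assume (A1) and (A2). If some trajectory in $\mathcal W(\Theta)$ goes from $t=1$ to $t=\epsilon$ along $A$ rational arcs of degree $q$, then Algorithm 3.1 stops within*
$$A\,\rho^{1/(k+1)}(npqkL\Theta)^C$$
*iterations. For $k=\lceil\log_2\rho\rceil$, the bound is $A\,(npqL\Theta)^C$.*

The algorithm does not need to know this trajectory, $q$ or $\Theta$.

## 5 Lower bounds

In this section, implied constants may depend on $k$. For a large integer $M$, consider the following problem in the variables $x_0,\dots,x_k$:
$$\min\ \frac{x_k^2}{2M}-2^kx_0\qquad\text{s.t.}\quad x_i-\frac{x_{i-1}^2}M\ge0\quad(i=1,\dots,k).\tag{$P_{k,M}$}$$
Its KKT point is $x^*=Me$, $s^*=0$, $z_i^*=2^{k-i}$. Strict complementarity holds, the constraint gradients are independent, and
$$Q(z)=M^{-1}\operatorname{diag}(2z_1,\dots,2z_k,1).$$
Thus the problem satisfies assumptions (A1)–(A5) of [15].

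Let $\Gamma(y)=(y,y^2,y^4,\dots,y^{2^k})$. We start from
$$x^0=M\,\Gamma(1+\beta),\qquad z^0=z^*,\qquad s^0=\beta e/z^*,$$
where the small rational number $\beta>0$ depends only on $k$. The input length is $O(\log M)$, and (5) shows that $\rho$ is of order $M$.

We write $\xi=x/M$ and $\hat s=s/M$, and define
$$\mathcal L=\{v\text{ interior}:\ \phi(v)\le4\phi(v^0)\}.$$

**Lemma 5.1.** *There are $\beta,\epsilon_0>0$ such that the following hold for all large $M$.*

*(i) Every $v\in\mathcal L$ has $z\ge e/2$, $\xi_0\in[1/2,2]$, $\hat s=O(1/M)$ and $\xi=\Gamma(\xi_0)+O(1/M)$.*

*(ii) Every $(v,t)\in\mathcal W(\Theta)$ has $\|\xi-\xi[t]\|^2\le2\Theta^5/M$.*

*(iii) If $(v,t)\in\mathcal N$, then $v\in\mathcal L$.*

*(iv) Every $\epsilon_0$-solution has $\xi_0\le1+\beta/2$.*

*Proof.* Let $F_1$ be the KKT map for $M=1$. If $F_1(\xi,\hat s,z)=(a,b,c)$, then $F(v)=(a,Mb,Mc)$.

The Jacobian of $F_1$ is nonsingular at $(e,0,z^*)$. Hence $F_1$ maps a bounded neighborhood $\mathcal U$ of this point diffeomorphically onto a ball of radius $\beta_0\le1$ around zero. We may assume that, on $\mathcal U$, the inverse Jacobian is bounded, $z\ge e/2$, and $\xi\in[1/2,2]^{k+1}$. The vector $F(v^0)$ does not depend on $M$, and $\beta\le\|F(v^0)\|=O(\beta)$. Fix $\beta$ so that $2\|F(v^0)\|<\beta_0$.

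(i) For $v\in\mathcal L$, the vector $(a,b,c)$ has a preimage in $\mathcal U$. This preimage is interior because $c>0$. By Lemma 2.1, it equals $(\xi,\hat s,z)$. Since $b,c=O(1/M)$ and $z\ge e/2$, we obtain $\hat s=O(1/M)$ and $\xi_i-\xi_{i-1}^2=O(1/M)$.

(ii) The path lies in $\mathcal L$, so $z\ge z[t]/(1+\Theta)\ge e/(4\Theta)$. Hence $Q(z)\succeq I/(2\Theta M)$. Also $m(v)\le\Theta^2$. The claim follows from $\|x-x[t]\|^2_{Q(z)}\le\Theta^2m(v)$.

(iii) In $\mathcal N$, we have $z_is_i\le2\beta$ and $4/9\le z_i=O(1)$. Thus $s_i/z_i\le11\beta$, and $\|Q(z)\|\le\beta$ for large $M$. The definition of $\delta$ gives $\|R(v,t)\|^2\le2^{-10}\cdot2\beta\cdot11\beta\le\beta^2$. Hence $\|F(v)\|\le2\|F(v^0)\|$.

(iv) On $\mathcal L$, we have $|\xi_0-1|=O(\|F(v)\|)$. For small $\epsilon_0$, this is at most $\beta/4$ whenever $\phi(v)\le\epsilon_0^2\phi(v^0)$. That includes $v[t]$ for $t\le\epsilon_0$. Part (ii) with $\Theta=2$ handles the points of $\mathcal N$. ∎

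### 5.1 Arbitrary arcs

We call a continuous curve *$k$-flat* if its $x$-part lies in an affine subspace of dimension $k$. Segments are 1-flat, and all plane curves, including ellipses, are 2-flat. Any curve $v+\sum_{j=1}^k\varphi_j(\alpha)d_j$ is $k$-flat, whatever the directions $d_j$ and the continuous functions $\varphi_j$.

**Theorem 5.1.** *Fix $k\ge1$ and consider $(P_{k,M})$.*

*(i) Every trajectory in $\mathcal L$ from $v^0$ to an $\epsilon_0$-solution that consists of $k$-flat pieces has $\Omega(\rho^{1/(k+1)})$ pieces. In particular, this holds for trajectories in $\mathcal N$.*

*(ii) Every trajectory in $\mathcal W(\Theta)$ from $t=1$ to $t\le\epsilon_0$ that consists of $k$-flat pieces has $\Omega((\rho/\Theta^5)^{1/(2k+2)})$ pieces.*

*Proof.* In case (i), put $y=\xi_0$ and $\Delta=1/M$. In case (ii), put $y=\xi_0[t]$ and $\Delta=(\Theta^5/M)^{1/2}$. By Lemma 5.1, we have $\xi=\Gamma(y)+O(\Delta)$ in both cases. The number $y$ moves continuously in $[1/2,2]$, from $1+\beta$ to at most $1+\beta/2$.

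Consider one piece, and let $I$ be its interval of $y$-values. We may assume $|I|>0$. The $\xi$-part of the piece lies in a hyperplane $h^{\rm T}\xi=h'$ of $\mathbb R^{k+1}$, normalized by $\|(h,h')\|=1$. The polynomial $\pi(y)=h^{\rm T}\Gamma(y)-h'$ is therefore $O(\Delta)$ on $I$. Its degree is at most $2^k$, so Markov's inequality gives
$$\max_{0\le j\le k+1}|\pi^{(j)}(y)|=O\big(\Delta|I|^{-(k+1)}\big)\qquad(y\in I).$$

The Wronskian of the $k+2$ monomials $1,y,y^2,y^4,\dots,y^{2^k}$ is a nonzero constant times a power of $y$. Hence the left-hand side is bounded below by a positive constant, uniformly in $(h,h')$ and $y\in[1/2,2]$. It follows that $|I|=O(\Delta^{1/(k+1)})$. The intervals of all the pieces cover a length of at least $\beta/2$, which proves both bounds. ∎

Algorithm 3.1 stays in $\mathcal N$ and uses $k$-flat pieces. Thus the exponent in Theorem 4.1 is optimal.

For example, $(P_{1,M})$ has two variables and one constraint. Every line-search trajectory in $\mathcal L$ needs $\Omega(M^{1/2})$ steps on it. For fixed $\epsilon$, Algorithm 3.1 remains in $\mathcal L$ and needs at most $M^{1/3}(\log M)^{O(1)}$ steps with ellipses. With arcs of logarithmic order, it needs $(\log M)^{O(1)}$ steps.

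### 5.2 High-order derivatives

The algorithms in [15] test the merit function only at the end of a step, so they need a separate argument. With $\mu=z^{\rm T}s/p$ and $\sigma\in[0,1]$, their directions solve
$$F'(v)\dot v=F(v)-(0,0,\sigma\mu e),\qquad F'(v)\ddot v=-2H(\dot v,\dot v).$$
We consider three kinds of steps.

- A *line step* moves to $v-\alpha\dot v$, with $|\alpha|\le1$.
- An *ellipse step* moves to $v-\dot v\sin\alpha+\ddot v(1-\cos\alpha)$.
- A *simplified step* [15, Section 5.2] is an ellipse step in which the right-hand side for $\ddot v$ is replaced by $(0,0,-2\dot z\dot s)$.

**Theorem 5.2.** *Let $\sigma$ and $\alpha$ be chosen by any rule that keeps the iterates in $\mathcal L$. To find an $\epsilon_0$-solution, line steps and simplified steps need $\Omega(\rho^{1/2})$ iterations on $(P_{1,M})$. Ellipse steps need $\Omega(\rho^{1/3})$ iterations on $(P_{2,M})$.*

*Proof.* In the variables $(\xi,\hat s,z)$, the linear systems become the same systems for $F_1$ at a point of $\mathcal U$. All directions are therefore $O(1)$ in these variables. The last row of (3), with $z\ge e/2$ and $\hat s=O(1/M)$, shows that the $\hat s$-part of $\dot v$ is $O(1/M)$. The same then follows for either version of $\ddot v$.

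Let $\xi^+$ be the next iterate. We write $\approx$ for equality up to $O(1/M)$.

Let $k=1$, and put $d=\xi^+-\xi$. For a line step or a simplified step, the second row of (3) gives $d_1\approx2\xi_0d_0$. Lemma 5.1(i) at both endpoints gives $d_1\approx2\xi_0d_0+d_0^2$. Hence $|d_0|=O(M^{-1/2})$.

Let $k=2$, and put $y=\xi_0$. For an ellipse step, the second row gives
$$\dot\xi_i\approx2\xi_{i-1}\dot\xi_{i-1},\qquad\ddot\xi_i\approx2\xi_{i-1}\ddot\xi_{i-1}+2\dot\xi_{i-1}^2\qquad(i=1,2).$$
Thus $\dot\xi\approx\dot\xi_0\Gamma'(y)$ and $\ddot\xi\approx\ddot\xi_0\Gamma'(y)+\dot\xi_0^2\Gamma''(y)$. The vector $h=(8y^3,-6y^2,1)$ is orthogonal to $\Gamma'(y)$ and $\Gamma''(y)$. Therefore
$$0\approx h^{\rm T}(\xi^+-\xi)\approx h^{\rm T}\big(\Gamma(\xi_0^+)-\Gamma(y)\big)=(\xi_0^+-y)^3(\xi_0^++3y).$$
Hence $|\xi_0^+-y|=O(M^{-1/3})$.

In both cases, $\xi_0$ must decrease by at least $\beta/2$ in total, by Lemma 5.1(iv). ∎

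By Remark 3.1, ellipse steps combined with centering steps attain the exponent $1/3$. The terms omitted in the simplified step are therefore what improves the worst-case exponent from $1/2$ to $1/3$.

## 6 Conclusions

We proved that arcs need fewer iterations than lines to follow the infeasible path of a convex QCQP. For a fixed number of constraints, arcs of order $k$ achieve the exponent $1/(k+1)$ in the initial distance, and this is sharp once $k$ constraints are allowed. Arcs of logarithmic order make the dependence polylogarithmic. For any number of constraints, they are optimal on every instance up to a polynomial factor.

We have not determined the best dependence on $p$ in Theorem 4.1. Parametric LP can have exponentially many breakpoints [10], so we expect some exponential dependence to be necessary. Our upper bounds use convexity, and it remains open whether the same exponents govern nonconvex problems with a regular path.
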